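# WELL-POSEDNESS BELOW THE SARD THRESHOLD: FROM PARAMETRIC VARIATIONAL INEQUALITIES TO OPTIMIZATION WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth an equilibrium constraint must be for well-posedness to hold with a rate after almost every perturbation. The constraint is a variational inequality on a polytope of $\mathbb R^n$, $n\ge2$, with a parameter in a polytope of $\mathbb R^m$. Its map has Hölder smoothness $s$ and need not be monotone. For constant perturbations, a Hölder error bound for the graph of the solution map holds almost surely, for all such maps, if and only if $s\ge 1+m/2$. A Lipschitz bound needs the Sard smoothness $s\ge m+1$. Between these values the supremum of the guaranteed exponents is $1/(m+1)$, and below $1+m/2$ no modulus at all can be guaranteed. For affine perturbations, $s>1+m/(2m+6)$ suffices, so $s=3/2$ suffices in all dimensions. For $1+m/(2m+6)<s<1+m/(m+2)$ the supremum of the exponents is then $1/((m+1)(2-s))$, and no twice continuously differentiable random perturbation does better. For merely continuous maps, no continuous random perturbation guarantees any modulus. The threshold $1+m/2$ is also exact for Hölder well-posedness of optimization problems with such constraints and linearly perturbed Lipschitz objectives.

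**Keywords.** Variational inequalities, equilibrium constraints, Hölder well-posedness, error bounds, Morse–Sard theorem, random perturbations

**Mathematics Subject Classifications** 49K40, 90C31, 90C33, 58K05.

## 1 Introduction.

Well-posedness in the sense of Tikhonov [21] means that approximate solutions approach exact ones as the tolerance vanishes. Anh, Khanh and Van [2] established this property for quasiequilibrium problems and for optimization problems with equilibrium constraints under assumptions weaker than semicontinuity. They also characterized it by the shrinking of approximate solution sets. Their results leave open how fast these sets shrink, which is what one needs in order to choose a tolerance.

The standard ways to obtain rates are the following. One can impose monotonicity or a regularity condition [9, 23]. One can assume subanalytic or tame data [13, 17]. Or one can perturb the problem and discard a null set of perturbations, as was done for convex programs in [14], for smooth programs in [20] and for complementarity constraints in [19]. Random affine perturbations of smooth variational inequalities were used recently in [3] to bound running times, and prevalence of regularity conditions for smooth bilevel problems is studied in [15]. For nonmonotone constraints the perturbation approach rests on Sard's theorem. With $m$ parameters and constant perturbations it needs $m+1$ derivatives, by Whitney's example [22]. With fewer derivatives, degenerate solutions may survive almost every perturbation.

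In this paper we show that rates persist below the Sard threshold, and we find exactly where they stop for constant perturbations. For variational inequalities on polytopes, with $n\ge2$ variables, $m$ parameters and smoothness $s$, the error bounds that can be guaranteed almost surely are as follows.

| Perturbation | Smoothness | Error bound |
|---|---|---|
| constant | $s\ge m+1$ | exponent $1$ |
| constant | $1+\frac m2\le s<m+1$ | all exponents below $\frac1{m+1}$, none above |
| constant | $s<1+\frac m2$ | no modulus |
| affine | $s>1+\frac m{m+2}$ | exponent $1$ |
| affine | $1+\frac m{2m+6}<s<1+\frac m{m+2}$ | all exponents below $\frac1{(m+1)(2-s)}$, none above |
| affine | $s<1$ | no modulus |

The two lines with exponent $1$ follow from known arguments, and the other four are our contribution. A degenerate solution of corank one turns out to be harmless, because the intermediate value theorem can replace the implicit function theorem. At corank two this fails, since a connected subset of the plane can come close to every point of a square and still have measure zero. The description for affine perturbations is incomplete: for $m\ge1$ we do not decide the range $1\le s\le1+m/(2m+6)$, or the best exponent at $s=1+m/(m+2)$. We also do not decide whether the two suprema of exponents are attained.

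The problems and notions are stated below. Section 2 treats systems of equations and inequalities. Constant perturbations of variational inequalities are the subject of section 3, and affine and general random perturbations that of section 4. Section 5 deals with optimization problems with equilibrium constraints.

Let $K\subseteq\mathbb R^n$ and $\Lambda\subseteq\mathbb R^m$ be convex polytopes with nonempty interiors, $\Lambda$ being a point if $m=0$. Put $Z=K\times\Lambda$ and $z=(x,\lambda)$. For a continuous $F:Z\to\mathbb R^n$, the parametric variational inequality consists of, for each $\lambda\in\Lambda$,

$$(\mathrm{VI}(F))\qquad\text{finding }x\in K\text{ such that }\langle F(x,\lambda),y-x\rangle\ge0\text{ for all }y\in K.$$

Its solution set $S(\lambda)$ is nonempty [9], and $\operatorname{gr}S=\{(x,\lambda):x\in S(\lambda)\}$ is compact. With $P$ the projection onto $K$, put

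$$\operatorname{res}(z)=|x-P(x-F(z))|,\qquad \operatorname{gap}(z)=\max_{y\in K}\langle F(z),x-y\rangle .$$

On $Z$, both functions vanish exactly on $\operatorname{gr}S$. The $\zeta$-solutions of [2] are the points with $\operatorname{gap}(z)\le\zeta$. The basic properties of projections give

$$\operatorname{res}(z)\le|F(z)|,\qquad \operatorname{res}(z)^2\le\operatorname{gap}(z)\le|F(z)|\operatorname{diam}K.\tag{1.1}$$

For $g:Z\to\mathbb R$ and $u\in\mathbb R^{n+m}$, the optimization problem with equilibrium constraints is

$$(\mathrm{OPEC})\qquad\text{minimize }g_u(z):=g(z)-\langle u,z\rangle\quad\text{subject to }z\in\operatorname{gr}S.$$

**Definition 1.1** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0^+)=0$. Problem $\mathrm{VI}(F)$ *admits the modulus* $\omega$ if, for some constant $C$,

$$d(z,\operatorname{gr}S)\le C\,\omega(\operatorname{res}(z))\qquad\text{for all }z\in Z\setminus\operatorname{gr}S .$$

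If $\omega(t)=t^\kappa$ with $\kappa>0$, we say that it *admits the exponent* $\kappa$.

By compactness, each problem admits some modulus of its own. The question is whether one modulus serves a whole class of data. The constant $C$ may depend on the data and on the perturbation. The distance allows $\lambda$ to move, as is appropriate for (OPEC).

**Definition 1.2** Write $s>0$ as $k+\beta$, with an integer $k\ge0$ and $0<\beta\le1$. A map on a Euclidean space is of class $\mathcal C^s$ if it has $k$ continuous derivatives and the $k$th one is $\beta$-Hölder on bounded sets. Thus $\mathcal C^1$ means locally Lipschitz. By $\mathcal C^0$ we denote the continuous maps.

Maps $F$ of class $\mathcal C^s$ are taken to be defined on $\mathbb R^{n+m}$. An affine map $\theta(z)=Az+b$ is identified with $(A,b)$, and "almost every" refers to Lebesgue measure. Balls are closed. The letters $c,C$ denote positive constants that may change from line to line.

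## 2 Error bounds for systems of equations and inequalities.

We use the following form of the Morse–Sard theorem, due to Moreira [18]. It extends results of Federer [10, 3.4.3] and Bates [5].

*If $G:\mathbb R^d\to\mathbb R^N$ is of class $\mathcal C^s$, $s>1$, and $0\le\nu<\min\{d,N\}$ is an integer, then the image of $\{z:\operatorname{rank}DG(z)\le\nu\}$ is null for the Hausdorff measure of dimension $\nu+(d-\nu)/s$.*

**LEMMA 2.1** *Let $G:\mathbb R^d\to\mathbb R^N$ be of class $\mathcal C^s$, $s>1$. Let $m\ge0$ and $r\ge1$ be integers with $d-N\le m$. Then $G+\theta$ has no zero at which its derivative has rank at most $N-r$,*

(i) *for almost every constant $\theta$, if $s\ge1+m/r$;*

(ii) *for almost every affine $\theta$, if $s>1+\dfrac{m}{r(m+r+1)}$.*

*Proof.* If $d<N$, the image of a locally Lipschitz map is null, so almost surely there are no zeros. Both thresholds increase with $m$. Hence we may assume $d=N+m$ and $r\le N$.

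(i) Take $\nu=N-r$ in Moreira's theorem. Then $\nu+(d-\nu)/s=N-r+(m+r)/s\le N$.

(ii) We may assume $s=1+\beta\le2$, and restrict $z$ and $(A,b)$ to bounded sets. A matrix of rank at most $N-r$ has $N-r$ rows of which the others are combinations with coefficients in $[-1,1]$. (Take a basis of the row space of maximal volume among the rows.) So a bounded set of such matrices is covered by finitely many Lipschitz images of cubes of dimension $(N-r)(d+r)=Nd-r(m+r)$. Consequently, within a bounded set of $N\times d$ matrices,

$$\operatorname{meas}\{M: d(M,\{\operatorname{rank}\le N-r\})\le\epsilon\}\le C\epsilon^{r(m+r)}.\tag{2.1}$$

Suppose that a cube of side $\delta$ and center $z_0$ contains a zero of the stated kind. Then $M=DG(z_0)+A$ is within $C\delta^\beta$ of a matrix of rank at most $N-r$. By (2.1), this confines $A$ to a set of measure at most $C\delta^{\beta r(m+r)}$. Moreover, Taylor's formula gives

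$$G(z_0)+Az_0+b\in M\,B(0,C\delta)+B(0,C\delta^{1+\beta}).$$

For each such $A$, this confines $b$ to a set of measure at most $C\delta^{N+r\beta}$. Summing over $C\delta^{-d}$ cubes bounds the measure of the exceptional set by $C\delta^{\beta r(m+r+1)-m}$, which tends to $0$ with $\delta$. □

Let $\Delta\subseteq\mathbb R^d$ be a $d$-dimensional simplex with barycentric coordinates $c_l$, $l\in H$. Let $E$ and $I$ be finite index sets, disjoint from each other and from $H$. Let $G:\mathbb R^d\to\mathbb R^{E\cup I}$. Given a perturbation $\theta$, put $c_i=G_i+\theta_i$ for $i\in E\cup I$, and let $\Sigma$ be the solution set of

$$c_i(z)=0\quad(i\in E),\qquad c_i(z)\ge0\quad(i\in I\cup H).\tag{2.2}$$

The violation at $z\in\Delta$ is

$$e(z)=\sum_{i\in E}|c_i(z)|+\sum_{i\in I}\max\{0,-c_i(z)\}.$$

**THEOREM 2.1** *Let $G$ be of class $\mathcal C^s$, $s>1$, and let $m\ge0$ be an integer with $d-|E|\le m$. Assume one of the following:*

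(i) *$\theta$ is constant, $s\ge m+1$ and $\kappa=1$;*

(ii) *$\theta$ is constant, $s\ge1+m/2$ and $0<\kappa<1/(m+1)$;*

(iii) *$\theta$ is affine, $s>1+m/(m+2)$ and $\kappa=1$;*

(iv) *$\theta$ is affine, $1+m/(2m+6)<s\le1+m/(m+2)$ and $0<\kappa<1/((m+1)(2-s))$.*

*Then, for almost every $\theta$, either $\Sigma$ is empty or there is $C$ such that $d(z,\Sigma)\le Ce(z)^\kappa$ for all $z\in\Delta$.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. We may restrict $\theta$ to a bounded box $\Theta$.

*Step 1: coranks.* The *corank* at $\bar z\in\Sigma$ is the number of active constraints minus the rank of their gradients. The active constraints from $H$ have independent gradients and define an affine subspace through $\bar z$. The corank equals that of the other active constraints restricted to this subspace. The dimension of the subspace exceeds the number of these constraints by at most $m$.

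There are finitely many possible active sets, and for each of them the restriction of $\theta$ is a linear surjection. So Lemma 2.1 applies. For almost every $\theta$, the corank is $0$ throughout $\Sigma$ in cases (i) and (iii), and at most $1$ in cases (ii) and (iv).

By compactness it suffices to prove the estimate near each $\bar z\in\Sigma$. If the corank is $0$, the active constraints form part of a local coordinate system. Setting the violated coordinates to zero gives $d(z,\Sigma)\le Ce(z)$. This settles (i) and (iii), and leaves only points of corank one in (ii) and (iv).

*Step 2: a second null set.* Put $\beta=0$ in case (ii) and $\beta=s-1$ in case (iv). For $\delta=2^{-k}$, put $t=\delta^{1/\kappa}$ and consider the closed dyadic cubes $Q$ of side $\delta$ that meet $\Delta$. Let $z_Q$ be the center of $Q$ and $Q^*$ its closed $\delta$-neighborhood. For an index set $J$ write $c_J=(c_i)_{i\in J}$. For a matrix $M$ write $\operatorname{sur}M=\min_{|w|=1}|M^Tw|$.

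Fix $L\ge2$, independent of $\delta$, $Q$ and $\theta\in\Theta$, such that on $Q^*$, for all $i$ and $J$,

$$|c_i-c_i(z_Q)|\le L\delta,\qquad \|Dc_J-Dc_J(z_Q)\|\le L\delta^\beta/2.\tag{2.3}$$

For $j\in E\cup I$, let $\Sigma_j$ be the solution set of (2.2) with the $j$th constraint deleted. Call $\theta$ *$\delta$-bad* if there are $Q$, $j\in E\cup I$ and $J\supseteq E\cup\{j\}$ such that

(a) $|c_i(z_Q)|\le L\delta$ for all $i\in J\setminus\{j\}$;

(b) $\Sigma_j\cap Q\ne\emptyset$, and the minimum or the maximum of $c_j$ on this set lies in $[-t,t]$;

(c) in case (iv) only, $\operatorname{sur}Dc_J(z_Q)\le L\delta^\beta$.

These conditions are Borel in $\theta$, since the two extrema are semicontinuous. We estimate the measure of the $\delta$-bad set for small $\delta$. Fix $j$ and $J$, and put $J_0=J\cap H$, $J_1=J\setminus H$ and $m'=d-|J|\le m$.

The barycentric coordinates sum to $1$, so (a) forces $|J_0|\le d$. It also leaves at most $C\delta^{-(d-|J_0|)}$ cubes. Fix one of them.

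The set $\Sigma_j$ and conditions (a), (c) do not involve the constant term $b_j$ of $\theta_j$. Condition (b) confines $b_j$ to two intervals of length $2t$. Next, (a) confines each $b_i$, $i\in J_1\setminus\{j\}$, to an interval of length $2L\delta$. Integrating in these variables and summing over the cubes gives the bound $Ct\delta^{-(m'+1)}$. This is at most $Ct$ if $m'<0$.

In case (iv) with $m'\ge0$, we also integrate in $A$. By (c), some unit vector $w=(w_0,w_1)$, split according to $J_0,J_1$, satisfies $|Dc_J(z_Q)^Tw|\le L\delta^\beta$. The rows indexed by $J_0$ are fixed and independent and the other rows are bounded, so $|w_1|\ge c$. Thus the restriction of $Dc_{J_1}(z_Q)$ to $\ker Dc_{J_0}$ is within $C\delta^\beta$ of a nonsurjective map. By (2.1) with $r=1$, this contributes a factor $C\delta^{\beta(m'+1)}$.

In all cases the $\delta$-bad set has measure at most

$$C\delta^{1/\kappa-(1-\beta)(m+1)}.$$

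The exponent is positive. By the Borel–Cantelli lemma, almost every $\theta$ is $\delta$-bad for only finitely many dyadic $\delta$. Fix such a $\theta$ for which Step 1 also holds.

*Step 3: the estimate at corank one.* Let $\bar z$ have corank one. The linear relation among the active gradients involves some $j\in E\cup I$, and the remaining active gradients are independent. Complete the corresponding constraints to a bi-Lipschitz chart $\chi$ from a neighborhood $U$ of $\bar z$ onto an open cube centered at $0$. Take $U$ so small that the inactive constraints are positive on it. Then $\chi(\Sigma_j\cap U)$ is convex.

Let $z\in\Delta\setminus\Sigma$ be close to $\bar z$. As in Step 1, there is $z'\in\Sigma_j$ with $|z-z'|\le Ce(z)$. If $z'\in\Sigma$, we are done. Otherwise $0<|c_j(z')|\le Ce(z)$. Take the smallest dyadic $\delta$ with $t=\delta^{1/\kappa}\ge|c_j(z')|$, and a cube $Q$ containing $z'$. Then $\delta\le Ce(z)^\kappa$. If $z$ is close enough to $\bar z$, then $Q\subseteq U$ and $\theta$ is not $\delta$-bad. It remains to show that $d(z',\Sigma)\le C\delta$.

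Suppose first that $c_j(y)c_j(z')\le0$ for some $y\in\Sigma_j\cap Q$. The arc $\chi^{-1}([\chi(z'),\chi(y)])$ lies in $\Sigma_j$ and has diameter at most $C\delta$. It contains a zero of $c_j$, which belongs to $\Sigma$.

Otherwise $c_j$ has constant sign on $\Sigma_j\cap Q$, so (b) holds. Put

$$J=\{j\}\cup\{i:|c_i(z_Q)|\le L\delta\}.$$

Then $J\supseteq E$ by (2.3), and (a) holds. In case (ii) this is a contradiction. In case (iv) it shows that (c) fails, so $M=Dc_J(z_Q)$ has a right inverse $M^+$ of norm at most $(L\delta^\beta)^{-1}$.

Let $y^*$ be the vector $c_J(z')$ with its $j$th entry replaced by $0$. Since $\beta\le m/(m+2)$, we have $1/\kappa>(m+1)(1-\beta)\ge1+\beta$. Hence $|y^*-c_J(z')|\le t\le L\delta^{1+\beta}/2$. By (2.3), the map

$$w\mapsto w+y^*-c_J(z'+M^+w)$$

is a $\frac12$-contraction of $B(0,L\delta^{1+\beta})$ into itself. Its fixed point gives $z''\in B(z',\delta)$ with $c_J(z'')=y^*$. For $i\notin J$, the function $c_i$ has no zero on $Q^*$ by (2.3), and $c_i(z')\ge0$. So $c_i(z'')>0$, and $z''\in\Sigma$. □

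**Remark 2.1** With $I=\emptyset$, part (ii) is a Łojasiewicz inequality at almost every level of a map $\mathbb R^d\to\mathbb R^N$, $d>N$, of smoothness $(d-N+2)/2$. Neither definability nor regularity of the level is required. The quantitative Sard theory of Yomdin [24] bounds the set of nearly critical values, whereas here the critical values may fill an open set.

## 3 Variational inequality (VI) under constant perturbations.

**THEOREM 3.1** *Let $F$ be of class $\mathcal C^s$. For almost every $p\in\mathbb R^n$, problem $\mathrm{VI}(F+p)$ admits*

(i) *the exponent $1$, if $s\ge m+1$;*

(ii) *every exponent $\kappa<1/(m+1)$, if $s\ge1+m/2$.*

*Proof.* Assume first that $s>1$. It suffices to treat one $\kappa$, since we can then take a sequence of exponents. Write $\tilde F$ for the perturbed map.

For each face $\Phi$ of $K$, including $K$, let $N_\Phi$ be the normal cone to $K$ on the relative interior of $\Phi$. It is a pointed polyhedral cone of dimension $n-\dim\Phi$. Triangulate $\Phi\times\Lambda$ into simplices $\Delta$, and $N_\Phi$ into simplicial cones $\Gamma$, all of full relative dimension. In suitable coordinates, each system

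$$z\in\Delta,\qquad-\tilde F(z)\in\Gamma\tag{3.1}$$

has the form (2.2) with $d=\dim\Phi+m$ and $|E|=\dim\Phi$. Its solutions belong to $\operatorname{gr}S$. For almost every perturbation, Theorem 2.1 applies to all these finitely many systems.

Given $z=(x,\lambda)\in Z$, put $y=P(x-\tilde F(z))$ and $\hat z=(y,\lambda)$. Then $|z-\hat z|=\operatorname{res}(z)$, and $x-y-\tilde F(z)$ is normal to $K$ at $y$. As $\tilde F$ is Lipschitz on $Z$, one of the systems (3.1) has $\hat z\in\Delta$ and $e(\hat z)\le C\operatorname{res}(z)$.

If this system is solvable, Theorem 2.1 gives $d(z,\operatorname{gr}S)\le C\operatorname{res}(z)^\kappa$. If it is not, $e$ has a positive minimum on $\Delta$. Then $\operatorname{res}(z)\ge c$, and the same estimate holds because $Z$ is bounded.

There remains the case $m=0$, $s=1$. The normal map $\Psi(w)=F(Pw)+w-Pw$ is Lipschitz on $\mathbb R^n$, and $P$ maps the zeros of $\Psi+p$ onto the solutions [9]. By Rademacher's theorem and the area formula [8], for almost every $p$ the map $\Psi$ has an invertible derivative at each of these zeros. So, on bounded sets, the distance to the zeros is at most $C|\Psi+p|$. For $w=x-F(x)-p$ we have $|x-Pw|=\operatorname{res}(x)$ and

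$$|\Psi(w)+p|=|F(Pw)-F(x)+x-Pw|\le C\operatorname{res}(x).$$

This gives the exponent $1$. □

**Remark 3.1** The result extends to two other models of the type considered in [2].

(i) Let $f(x,\cdot,\lambda)$ be convex with a uniformly Lipschitz gradient, and let $f(x,x,\lambda)=0$. The equilibrium problem for $f$ on $K$ has the same solutions as $\mathrm{VI}(F)$ with $F(x,\lambda)=\nabla_yf(x,x,\lambda)$. Testing with $y=x+\tau(P(x-F(z))-x)$, for a fixed small $\tau>0$, shows that its $\zeta$-solutions satisfy $\operatorname{res}(z)\le C\sqrt\zeta$. The perturbation of $f$ is $\langle p,y-x\rangle$.

(ii) The quasivariational inequality with moving set $\{y:y\ge l(x,\lambda)\}$ is the equation $\min\{x-l(z),F(z)\}=0$. On $Z$ it is a finite union of systems (2.2) with $d-|E|=m$. So Theorem 2.1 applies when $F$ and $l$ are both of class $\mathcal C^s$, $s>1$, and both are perturbed.

The next theorem shows that neither the thresholds nor the exponent can be improved.

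**THEOREM 3.2**

(i) *Let $0<s<m+1$ and $\kappa>1/(m+1)$. There is $F$ of class $\mathcal C^s$ such that, for almost every $p$ in the unit ball, $\mathrm{VI}(F+p)$ does not admit the exponent $\kappa$.*

(ii) *Let $n\ge2$, $0<s<1+m/2$, and let $\omega$ be any modulus. There is $F$ of class $\mathcal C^s$ such that, for almost every $p$ in the unit ball, $\mathrm{VI}(F+p)$ does not admit $\omega$.*

The proof uses a map $f:\mathbb R^D\to\mathbb R^r$ built on a tree of balls, in the manner of Whitney [22] and Kaufman [16]. The added feature is a family of very deep but finite side branches. They produce approximate zeros and almost surely no exact ones. In this construction $\|\cdot\|$ is the maximum norm of $\mathbb R^r$.

Fix a smooth $\varphi:\mathbb R^D\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Put $\gamma=1/(8\sqrt D)$. Take an integer $N\ge2$ with $(2N+1)^r+2D\le(3N)^r$, and put $\mathcal V=N^{-1}\mathbb Z^r\cap[-1,1]^r$. Take integers $L_k\ge k+1$, and radii $\rho_j$ such that

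$$\text{a ball of radius }\gamma\rho_j\text{ contains }(2N+1)^r\text{ disjoint balls of radius }2\rho_{j+1}.\tag{3.2}$$

A *node* of level $j$ is a ball $B=B(y,\rho_j)$ with an amplitude $a_B>0$. To *split* it, choose disjoint balls $B(y_v,2\rho_{j+1})\subseteq B(y,\gamma\rho_j)$, $v\in\mathcal V$, and form the function

$$a_B\sum_{v\in\mathcal V}v\,\varphi\big((z-y_v)/\rho_{j+1}\big).\tag{3.3}$$

The balls $B(y_v,\rho_{j+1})$, with amplitude $a_B/N$, are the *central children* of $B$. The tree is generated by the following rules.

- The root $B(0,\rho_0)$ has amplitude $1$ and is a *main* node.
- Every main node is split, and its central children are main nodes.
- A main node $B(y,\rho_k)$ also has $2D$ *side* children $B(y\pm\frac12\rho_ke_i,\rho_{k+1})$, of amplitude $2N^{-k}$. Here the $e_i$ are the coordinate vectors.
- Such a side node is split repeatedly, with central children only, and the splitting stops at level $L_k$.

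Nodes of level $j$ are pairwise disjoint. There are at most $(3N)^{rj}$ of them, and their amplitudes lie in $[N^{-j},2N^{1-j}]$. Let $f_j$ be the sum of the functions (3.3) over the split nodes of level $j$, and put $f=\sum_jf_j$. On a node $B$ of level $j$, the sum $f_0+\dots+f_{j-1}$ is a constant, denoted $f_B$. If $B$ is the deepest node containing $z$, then

$$f(z)\in\bigcup_{v\in\mathcal V}\,[f_B,f_B+a_Bv].\tag{3.4}$$

Call a continuous $w:B(0,\rho_0)\to\mathbb R^r$ *slow* if its oscillation on each node of level $j$ is at most $o_j:=(2N)^{-1}(10N)^{-j}$. Call a node $B$ *live* for $w$ if $\|f_B+w\|\le a_B$ on $B$.

**LEMMA 3.1**

(i) *The map $f$ is continuous. If $0<s<\sigma<D/r$ and $N$ is large, the radii $\rho_j=\rho_0N^{-j/\sigma}$ satisfy (3.2), and with them $f$ is of class $\mathcal C^s$ for every choice of the $L_k$.*

(ii) *If $w$ is slow and $\|w\|\le1$, there is a nested sequence of live main nodes of all levels, and their side children are live.*

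(iii) *Let $w$ be slow and $L_k\ge k+2$. Each live side node $B$ of level $k+1$ contains a point $z$ with $B(z,\rho_{k+1}/2)\subseteq B$ and $\|f(z)+w(z)\|\le2N^{1-L_k}$.*

(iv) *If $r\ge2$ and $w$ is slow, then, for almost every $p\in\mathbb R^r$, the map $f+w+p$ has no zero in side nodes of sufficiently high level.*

*Proof.* (i) We have $\|f_j\|\le2N^{1-j}$, so $f$ is continuous. With the given radii, the ball in (3.2) holds at least $cN^{D/\sigma}$ of the smaller balls for large $N$, and $D/\sigma>r$. The bumps in $f_j$ have disjoint supports, so the derivatives of order $l$ are bounded by $C_lN^{-j}\rho_{j+1}^{-l}$. By interpolation, the $\mathcal C^s$ norm of $f_j$ is at most $CN^{-j(1-s/\sigma)}$, which is summable.

(ii), (iii) Let $B$ be a live split node of level $j$ with center $y$. Choose $v\in\mathcal V$ with $\|f_B+w(y)+a_Bv\|\le a_B/(2N)$. Since $o_j\le a_B/(2N)$, the corresponding child is live. Side children have the same constant $f_B$ as their parent and a larger amplitude. Starting at the root gives (ii). Starting at a side node gives a live descendant $B'$ of level $L_k$, on which $f=f_{B'}$. Any point of $B'$ satisfies (iii).

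(iv) Let $Y_k$ be the image under $f+w$ of all side nodes of level greater than $k$. Each point of such a node lies in a deepest node, of some level $j>k$. By (3.4), the contribution of level $j$ to $Y_k$ lies within distance $o_j$ of at most $(3N)^{r(j+1)}$ segments of length at most $CN^{-j}$. Therefore

$$\operatorname{meas}Y_k\le C\sum_{j>k}(3N)^{rj}N^{-j}(10N)^{-j(r-1)}\le C\sum_{j>k}(9/10)^j\to0.$$

So, for almost every $p$, the point $-p$ lies outside some $Y_k$. □

From now on we translate so that $0\in\operatorname{int}Z$, and fix $\rho_0\le1$ with $B(0,4\rho_0)\subseteq\operatorname{int}Z$. At points with $x\in\operatorname{int}K$, the solutions of a variational inequality are exactly the zeros of its map.

*Proof of Theorem 3.2.* Take $r=1$ in (i) and $r=2$ in (ii). Put $D=m+r$ and write $z=(z',x'')$, where $z'=(x_1,\dots,x_r,\lambda)$. Split $p=(p',p'')$ accordingly. Define

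$$F(z)=\rho_0^{-1}\big(f(z'),x''\big).\tag{3.5}$$

The zeros of $F+p$ are given by $f(z')+w=0$ and $x''=-\rho_0p''$, where $w=\rho_0p'$. For $|p|\le1$, the constant $w$ is slow and $\|w\|\le1$.

(i) Choose $\sigma$ with $\max\{s,1/\kappa\}<\sigma<m+1$. Use the radii of Lemma 3.1(i) and $L_k=k+1$, so that $f$ is constant on each side node. For all but countably many $p'$, the function $f+w$ has no zero in any side node. Let $z_k'$ be the center of a live side node of level $k+1$, and put $z_k=(z_k',-\rho_0p'')$. Then

$$d(z_k,\operatorname{gr}S)\ge cN^{-k/\sigma},\qquad\operatorname{res}(z_k)\le CN^{-k}.$$

As $\kappa>1/\sigma$, the exponent $\kappa$ is not admitted.

(ii) Choose $s<\sigma<D/2=1+m/2$ and use the radii of Lemma 3.1(i). Choose $L_k\ge k+2$ so large that

$$t_k:=kN^{-L_k}\quad\text{satisfies}\quad\omega(t_k)\le\rho_{k+1}/k\qquad(k\ge1).\tag{3.6}$$

By Lemma 3.1(ii)–(iv) and (1.1), for almost every $p$ in the unit ball and all large $k$ there is $z_k=(z_k',-\rho_0p'')$ with

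$$d(z_k,\operatorname{gr}S)\ge\rho_{k+1}/2,\qquad\operatorname{res}(z_k)\le t_k,\qquad\operatorname{gap}(z_k)\le t_k.\tag{3.7}$$

Hence $d(z_k,\operatorname{gr}S)/\omega(\operatorname{res}(z_k))\ge k/2$. □

**Remark 3.2** The assumption $n\ge2$ in Theorem 3.2(ii) is essential. For $n=1$ the systems (3.1) contain only one perturbed constraint, so corank two cannot occur. The proof of Theorem 3.1(ii) then works for every $s>1$ and every $m$.

## 4 Variational inequality (VI) under affine and random perturbations.

With a linear term in the perturbation, the required smoothness stays bounded as $m$ grows.

**THEOREM 4.1** *Let $F$ be of class $\mathcal C^s$. For almost every affine $\theta:\mathbb R^{n+m}\to\mathbb R^n$, problem $\mathrm{VI}(F+\theta)$ admits*

(i) *the exponent $1$, if $s>1+m/(m+2)$;*

(ii) *every exponent $\kappa<\dfrac1{(m+1)(2-s)}$, if $1+\dfrac m{2m+6}<s\le1+\dfrac m{m+2}$.*

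*In particular, $s=3/2$ gives a Hölder error bound for all $n$ and $m$.*

*Proof.* Restricting affine maps to the affine hull of a simplex in (3.1) is a linear surjection, so null sets pull back to null sets. The proof of Theorem 3.1 for $s>1$ therefore applies, with parts (iii) and (iv) of Theorem 2.1. □

One might hope to do better with a richer perturbation, such as a smooth Gaussian field. In the next two theorems the law of the perturbation is arbitrary, but it is fixed before $F$ is chosen.

**THEOREM 4.2** *Let $m\ge1$, $1<s<1+m/(m+2)$, $\kappa>1/((m+1)(2-s))$ and $\eta>0$. Let $W$ be a random element of the space $C^2(Z,\mathbb R^n)$ of twice continuously differentiable maps. There is $F$ of class $\mathcal C^s$ such that, on an event of probability at least $1-\eta$, problem $\mathrm{VI}(F+W)$ does not admit the exponent $\kappa$.*

*Proof.* Put $D=m+1$ and $\beta=s-1$. The assumption on $s$ says that $s<D(1-\beta)$. Choose $\tau$ with

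$$\max\{s,1/\kappa\}<\tau<D(1-\beta).$$

*Step 1: a random function $h$ on $\mathbb R^D$.* Let $q>0$ be small and $\rho_k=\rho_0q^k$. We build a new tree with root $B(0,\rho_0)$. Inside each node of radius $\rho_k$ choose $M+1$ disjoint balls of radius $2\rho_{k+1}$, where $M\ge cq^{-D}$ with $c$ depending only on $D$. Of the concentric balls of radius $\rho_{k+1}$, take $M$ as nodes of level $k+1$. The last one is a *side ball* and is not subdivided.

For each child, with center $y$, form the term

$$\big(\rho_k^sa+\rho_k^\beta\langle A,z-y\rangle\big)\,\varphi\big((z-y)/\rho_{k+1}\big).$$

For the side ball, with center $y$, form the term

$$\rho_k^s\big(a+28|z-y|^2/\rho_{k+1}^2\big)\,\varphi\big((z-y)/\rho_{k+1}\big).$$

Each term has its own coefficients. They are all independent, with $a$ uniform on $[-4,4]$ and $A$ uniform on $B(0,3)$. Let $h$ be the sum of all the terms.

The terms with a given $k$ have disjoint supports, and their derivatives of order $l\le2$ are bounded by $C\rho_k^{s-l}$. Hence

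$$|\nabla h(z)-\nabla h(\tilde z)|\le C\sum_k\min\{\rho_k^\beta,|z-\tilde z|\rho_k^{\beta-1}\}\le C|z-\tilde z|^\beta.$$

So $h$ is always of class $\mathcal C^s$.

*Step 2: approximate zeros of $h+w$.* Fix a real function $w$ on the root whose derivatives of orders $0,1,2$ are continuous and bounded by $\rho_0^2$. On a node of level $k$, the terms attached to it and to its ancestors sum to an affine function $\ell$. Call the node *live* if, at its center,

$$|\ell+w|\le\rho_k^s,\qquad|\nabla(\ell+w)|\le\rho_k^\beta .$$

The root is live. Throughout a live node of level $k$ we have $|\nabla(\ell+w)|\le2\rho_k^\beta$ and $|\ell+w|\le3\rho_k^s$. So, given the earlier coefficients, its children are live independently, each with probability $\pi=(q^s/4)(q^\beta/3)^D$. The mean number of live children is

$$\mu=M\pi\ge cq^{s-D(1-\beta)},$$

with $c$ independent of $q$. Fix $q$ so small that $\mu q^{\tau-s}\ge4$ and $8/\mu\le\eta/2$. This choice does not depend on $w$.

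Let $X_k$ count the nodes of level $k$ that are live together with all their ancestors. Chebyshev's inequality gives

$$\mathbb P(X_{k+1}<\mu X_k/2\mid X_k)\le4/(\mu X_k)\qquad\text{when }X_k>0.$$

Hence, with probability at least $1-8/\mu$, we have $X_k\ge(\mu/2)^k$ for all $k$.

On the side ball of a live node of level $k$, put $\xi=(z-y)/\rho_{k+1}$. There

$$\rho_k^{-s}(h+w)=a+28|\xi|^2+\psi(\xi),\qquad|\psi|\le3,$$

where $\psi$ does not depend on any side coefficient. The minimum of $28|\xi|^2+\psi$ over $|\xi|\le1$ lies in $[-3,3]$ and is attained only where $|\xi|<1/2$. So the minimum of $h+w$ on the side ball lies in $(0,\rho_k^\tau]$ with probability $\rho_k^{\tau-s}/8$.

Given the coefficients of all children, these events are independent for different side balls. If $X_k\ge(\mu/2)^k$, the probability that none occurs at level $k$ is at most $\exp(-c2^k)$. We apply the Borel–Cantelli lemma. With probability at least $1-\eta/2$, for all large $k$ there is a point $z_k'$ such that

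$$0<(h+w)(z_k')\le\rho_k^\tau,\qquad h+w>0\ \text{ on }B(z_k',\rho_{k+1}/2)\subseteq B(0,\rho_0).\tag{4.1}$$

*Step 3: the map $F$.* Write $z=(z',x'')$ with $z'=(x_1,\lambda)$, and $W=(W_1,W'')$. Put $F(z)=T(h(z'),x'')$, with $h$ independent of $W$. Choose the constant $T$ so large that, with probability at least $1-\eta/2$, the $C^2$ norm of $W/T$ is small enough for the following two facts.

First, for $|z'|\le\rho_0$ the equation $x''+W''(z',x'')/T=0$ has exactly one solution $x''=\xi(z')$ in $Z$, and $|\xi(z')|<\rho_0$. This follows from the contraction principle. Second, by the implicit function theorem, $w(z')=W_1(z',\xi(z'))/T$ satisfies the assumption of Step 2.

When (4.1) also holds, the points $z_k=(z_k',\xi(z_k'))$ satisfy

$$d(z_k,\operatorname{gr}S)\ge q\rho_k/2,\qquad\operatorname{res}(z_k)\le T\rho_k^\tau .$$

Since $\tau\kappa>1$, the exponent $\kappa$ is not admitted. This happens with joint probability at least $1-\eta$. By Fubini's theorem, some fixed $h$ has the required property. □

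**THEOREM 4.3** *Let $n\ge2$, $m\ge0$, $\eta>0$, and let $\omega$ be a modulus. Let $W$ be a random continuous map from $Z$ to $\mathbb R^n$. Assume that either*

(i) *$s=0$; or*

(ii) *$0<s<\alpha\le1$ and $W$ is almost surely $\alpha$-Hölder.*

*There is $F$ of class $\mathcal C^s$ such that, on an event of probability at least $1-\eta$, problem $\mathrm{VI}(F+W)$ does not admit $\omega$.*

*Proof.* We use Lemma 3.1 with $D=n+m$ and $r=n$. We first choose $N$, the radii and a constant $T$ such that, with probability at least $1-\eta$, the map $W/T$ is slow and $\|W/T\|\le1/2$.

In case (i), fix any admissible $N$. Take $T$ such that $\|W/T\|\le1/(4N)$ with probability at least $1-\eta/2$. For $j\ge1$ successively, take $\rho_j$ so small that (3.2) holds and that, outside an event of probability $\eta2^{-j-1}$, the oscillation of $W/T$ on every ball of radius $\rho_j$ in $Z$ is at most $o_j$. This is possible by uniform continuity.

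In case (ii), take $s<\sigma<\alpha$, so that $\sigma<D/r$. Use the radii of Lemma 3.1(i), with $N$ so large that also $N^{\alpha/\sigma}\ge10N$. The oscillation of $W$ on a node of level $j$ is then at most $2(10N)^{-j}$ times its Hölder constant. So a large $T$ suffices.

Now choose $L_k\ge k+2$ as in (3.6). By Lemma 3.1(iv) and Fubini's theorem, we can fix $p$ with $\|p\|\le1/2$ such that, almost surely on the above event, $f+W/T+p$ has no zero in side nodes of high level. Put $F=T(f+p)$. Lemma 3.1(ii) and (iii), applied to $w=W/T+p$, give points satisfying (3.7) for $\mathrm{VI}(F+W)$. Hence $\omega$ is not admitted. □

**Remark 4.1**

(i) By Theorem 4.3(i), for $n\ge2$ the continuous maps admitting a given modulus are never prevalent in the sense of [12]. Yet all the corresponding problems are well-posed by Theorem 3.1 of [2].

(ii) Lemma 2.1(ii), and with it Theorem 4.1(i), is a covering argument of Bulinskaya type; see [4] for random fields. For a single equation, degenerate zeros after an affine perturbation correspond to tangent hyperplanes of the graph. Functions with large sets of tangent planes were constructed in [6]; see also [1]. Theorems 4.1(ii) and 4.2 concern the error bound in the presence of such zeros.

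## 5 Optimization problem with equilibrium constraints (OPEC).

Let $\boldsymbol S$ and $g^*$ be the solution set and the optimal value of (OPEC). Following [2], define the approximate solution set

$$M(\zeta,\varepsilon)=\{z\in Z:\operatorname{gap}(z)\le\zeta,\ g_u(z)\le g^*+\varepsilon\}.$$

For continuous data, unique well-posedness is equivalent to $\operatorname{diam}M(\zeta,\varepsilon)\to0$ as $(\zeta,\varepsilon)\to(0^+,0^+)$, by Theorem 6.2 of [2]. Two standard arguments turn our error bounds into rates: Clarke's exact penalization [7], and generic quadratic growth from Alexandrov's theorem (compare [11]).

**THEOREM 5.1** *Let $g$ be Lipschitz on $Z$. Assume that the constraint admits an exponent $\kappa\in(0,1]$, as it does almost surely under the assumptions of Theorem 3.1 or Theorem 4.1.*

(i) *For every $u$ and all large $T$, the minimizers of $g_u+T\operatorname{res}^\kappa$ on $Z$ are exactly the solutions of* (OPEC).

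(ii) *For almost every $u$,* (OPEC) *is uniquely well-posed, and there is $C$ such that*

$$\operatorname{diam}M(\zeta,\varepsilon)\le C\big(\varepsilon+\zeta^{\kappa/2}\big)^{1/2}\qquad(0\le\zeta,\varepsilon\le1).$$

*Proof.* (i) Comparison with a nearest point of $\operatorname{gr}S$ gives $g_u(z)\ge g^*-C\operatorname{res}(z)^\kappa$. Take $T>C$.

(ii) The function $\phi(u)=\max_{z\in\operatorname{gr}S}(\langle u,z\rangle-g(z))$ is convex and Lipschitz. By Alexandrov's theorem [8], for almost every $u$ there are $\bar z$ and $C_0>0$ such that

$$\phi(u+v)\le\phi(u)+\langle\bar z,v\rangle+C_0|v|^2$$

for small $v$. After enlarging $C_0$, this holds for all $v$. Note that $\phi(u)=-g^*$. Taking $v=(y-\bar z)/(2C_0)$, we obtain

$$g_u(y)-g^*\ge|y-\bar z|^2/(4C_0)\qquad\text{for all }y\in\operatorname{gr}S.$$

Let $z\in M(\zeta,\varepsilon)$. By (1.1) and the error bound, there is $y\in\operatorname{gr}S$ with $|z-y|\le C\zeta^{\kappa/2}$. Then $g_u(y)-g^*\le\varepsilon+C\zeta^{\kappa/2}$. Hence $|z-\bar z|\le C(\varepsilon+\zeta^{\kappa/2})^{1/2}$. □

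The failure of an error bound need not affect (OPEC), since the offending points may be far from optimal. In the construction of section 3, however, they surround the optimal solution at every scale.

**THEOREM 5.2** *Let $n\ge2$, $0<s<1+m/2$, and let $\omega$ be a modulus. There are $F$ of class $\mathcal C^s$, a convex Lipschitz function $g$ and $u_0>0$ with the following property. For almost every $p$ in the unit ball and every $u$ with $|u|<u_0$, problem* (OPEC) *with the constraint $\mathrm{VI}(F+p)$ satisfies*

$$\limsup_{\zeta\to0^+}\ \frac1{\omega(\zeta)}\sup_{z\in M(\zeta,0)}d(z,\boldsymbol S)=+\infty .$$

*Proof.* Take the map (3.5) from the proof of Theorem 3.2(ii). Put

$$g(z)=\max\{0,|z|-2\rho_0\},\qquad u_0=2\rho_0/\operatorname{diam}Z.$$

Let $|p|\le1$ and $w=\rho_0p'$. Assume that $-w$ lies on none of the countably many segments in (3.4). This excludes a null set of $p$. It implies that $w\ne0$, and that each zero of $f+w$ lies in an infinite nested sequence of nodes. These are necessarily main nodes, so no side node contains a zero.

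By Lemma 3.1(ii) there is a nested sequence of live main nodes, and their common point is a zero of $f+w$. So $\operatorname{gr}S$ contains a point where $g=0$. On the other hand, $g\ge2\rho_0$ wherever $x$ is on the boundary of $K$. By the choice of $u_0$, a solution $\bar z$ of (OPEC) has $\bar x\in\operatorname{int}K$. Thus $\bar z=(\bar z',-\rho_0p'')$ with $f(\bar z')+w=0$.

Let $B=B(y,\rho_k)$ be the main node of level $k$ containing $\bar z'$. Then $|\bar z'-y|\le\gamma\rho_k$, and

$$\|f_B+w\|=\|f_B-f(\bar z')\|\le\sum_{j\ge k}N^{-j}\le2N^{-k}.$$

So all side children of $B$ are live. Let $u'$ be the part of $u$ that corresponds to $z'$. Choose a signed coordinate vector $e$ with $\langle u',e\rangle\ge|u'|/\sqrt D$. On the side child centered at $y+\frac12\rho_ke$ we have

$$\langle u',z'-\bar z'\rangle\ge|u'|\rho_k\Big(\frac1{2\sqrt D}-2\gamma\Big)\ge0 .$$

Take $z_k'$ in this child as in Lemma 3.1(iii), and put $z_k=(z_k',-\rho_0p'')$. Since $g(z_k)=g(\bar z)=0$, we get $g_u(z_k)\le g^*$. For large $k$, (3.7) holds as well. Therefore $z_k\in M(t_k,0)$, and

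$$d(z_k,\boldsymbol S)\ge\rho_{k+1}/2\ge k\,\omega(t_k)/2 .$$

As $t_k\to0$, the proof is complete. □

**COROLLARY 5.1** *Let $n\ge2$ and $s>0$. The following assertions are equivalent.*

(i) *For every $F$ of class $\mathcal C^s$, every Lipschitz $g$, almost every $p$ and then almost every $u$, there are $C,a>0$ such that* (OPEC) *with the constraint $\mathrm{VI}(F+p)$ satisfies $\operatorname{diam}M(\zeta,\varepsilon)\le C(\zeta+\varepsilon)^a$ for $0\le\zeta,\varepsilon\le1$.*

(ii) *$s\ge1+m/2$.*

*Proof.* If (ii) holds, apply Theorems 3.1 and 5.1. If it fails, apply Theorem 5.2 with $\omega(t)=1/\log(2+1/t)$, and use the inclusion $\boldsymbol S\subseteq M(\zeta,0)$. □

**Remark 5.1** Theorem 6.2 of [2] requires much less of the data but gives no rate. The Hölder exact penalties of [17] require subanalytic data, and the genericity result of [19] requires Sard-type smoothness. Theorems 3.1 and 5.1 need neither, and their exponent depends only on the number of parameters. The price is a perturbation and a polyhedral constraint set.
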